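# Multi-Convex Splitting without Strong Regularity: Sharp Tracking Bounds with Application to Real-Time NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting scheme of Hours and Jones tracks the solution of a parametric multi-convex program by means of $M$ alternating minimisation sweeps and one dual update per time step. Its contraction theorem requires strong regularity and a number of sweeps that grows with the penalty parameter $\rho$. A contraction estimate is proven here without any second-order condition, for minimisers that may be degenerate or non-isolated. It holds whenever $M_0\le M\le c_0\rho^2$, where $M_0$ does not depend on $\rho$. Near degenerate minimisers with growth order $q$ and Łojasiewicz exponent $\theta$, a drift $\sigma$ per step causes an asymptotic error of order at most $(\rho\sigma/M)^{1/(2\theta q-1)}$. A matching lower bound is given for $\theta=1-1/q$. The limit $\rho^2$ is also of the right order, as further sweeps can make the scheme unstable.

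## I. Introduction

In real-time nonlinear model predictive control (NMPC), the optimiser performs a fixed amount of work on a nonlinear program before the next measurement changes it [3], [4]. One must then show that the iterates remain close to the moving solution. Hours and Jones [1] proposed a decomposable augmented Lagrangian scheme for this task. Their main theorem bounds the primal-dual error $e_k$ in terms of the parameter increment $\sigma_k$:

$$e_{k+1}\le\beta_we_k+\beta_s\sigma_k,\qquad \beta_w,\beta_s=O\big(\rho M^{-\psi}+\rho^{-1}\big). \tag{1}$$

Here $\psi>0$ depends on a Łojasiewicz exponent, and the tracked KKT points are strongly regular. The sequel [2] treats proximal gradient sweeps under the same regularity hypothesis.

Later real-time analyses likewise rely on strong regularity [5], on a Lipschitz solution map and a linearly convergent optimiser [6], or on second-order sufficiency with strict complementarity [7]. The path-following methods of [8], [9] allow non-unique multipliers, but keep a strong second-order condition. Related online results use a Polyak–Łojasiewicz inequality [10], or a regularisation that biases the solution [11]. For a fixed program, convergence results based on Łojasiewicz inequalities are available for multi-affine ADMM [12], [13] and for linearised augmented Lagrangian methods [14], [15]. These analyses control the multiplier through the optimality condition of an unconstrained variable. The scheme of [1] need not have such a variable.

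In this paper, the scheme of [1] is analysed when only the multipliers are regular, as they are under the linear independence constraint qualification (LICQ). The solution map may then fail to be single-valued or Lipschitz. The results are as follows.

- A nonlinear contraction estimate holds for $M_0\le M\le c_0\rho^2$ and yields an explicit Hölder tracking bound (Theorem 1 and Corollary 1). It uses a curvature condition on the block subproblems, which is automatic in the implementation of [1].
- For semi-algebraic programs with LICQ, it covers every continuous family of local minimisers that is uniformly separated from the other KKT points. This separation is also necessary (Proposition 1 and Remark 2).
- The tracking bound is sharp jointly in $\sigma$, $\rho$ and $M$ (Theorem 2), and the upper limit on $M$ is sharp up to a constant (Proposition 3).
- In the strongly regular case, (1) holds with a geometric decay in $M$ (Proposition 2).

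The key step is to show that the squared residual of the last sweep, divided by $\rho$, is a small fraction of the decrease achieved by all the sweeps. This decrease then pays for the dual update. Charging dual increments to primal descent is a standard device for non-convex ADMM [16]. The recursion over the final sweeps is inspired by the last-iterate argument of Shamir and Zhang [17]. The proofs also use exact penalisation in the manner of Ioffe [18], and descent estimates of the type found in [19].

Section III states the problem and the algorithm. The tools are developed in Section IV, and the contraction analysis is carried out in Section V. Section VI deals with NMPC, and Section VII with an example.

## II. Background definitions

Norms are Euclidean, $d(x,\Sigma)$ is the distance from $x$ to $\Sigma$, and $\mathcal N_\Omega$ is the normal cone to a closed convex set $\Omega$. A function of $(z_1,\dots,z_P)$ is *multi-convex* (*multi-affine*) if it is convex (affine) in each block separately.

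**Lemma 1** (Multiplier rule [21, Ch. 6]). *Let $z$ be a local minimiser of a $C^1$ function $\varphi$ on $\{y\in\Omega:g(y)=0\}$, where $g$ is $C^1$. If $0\in\nabla g(z)^\top\nu+\mathcal N_\Omega(z)$ only for $\nu=0$, then $0\in\nabla\varphi(z)+\nabla g(z)^\top\mu+\mathcal N_\Omega(z)$ for some $\mu$.*

**Definition 1** (Strong regularity [22]). Let $F$ be $C^1$. A solution $w^*$ of $0\in F(w)+\mathcal N_\Omega(w)$ is *strongly regular* if, for small $p$, the inclusion $p\in F(w^*)+\nabla F(w^*)(w-w^*)+\mathcal N_\Omega(w)$ has a unique solution near $w^*$, and this solution is Lipschitz in $p$.

**Lemma 2** ([22, Thm. 2.1]). *At a strongly regular solution, the inclusion $p\in F(w)+\mathcal N_\Omega(w)$ has the same property.*

**Lemma 3** (Łojasiewicz inequality [23, Cor. 2.6.7]). *Let $\varphi,\chi$ be continuous semi-algebraic functions on a compact semi-algebraic set. If $\chi$ vanishes wherever $\varphi$ does, then $|\chi|^N\le C|\varphi|$ for some $N,C>0$.*

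## III. Tracking minimisers of parametric multi-convex programs

### A. Problem formulation

Consider the program

$$\text{minimise } f(z)\quad\text{s.t.}\quad g(z,s):=h(z)+b(s)=0,\quad z\in\mathcal Z:=\mathcal Z_1\times\dots\times\mathcal Z_P, \tag{2}$$

with $m$ equality constraints and a parameter $s$ in a compact set $\mathcal S$.

**Assumption 1** (Data). The function $f$ is $C^2$ and multi-convex, $h$ is multi-affine, $b$ is Lipschitz, and the sets $\mathcal Z_i$ are compact and convex.

The additive form of $g$ is implicit in [1]. Assumption 3 of that paper is a Lipschitz bound in $s$ that is uniform over all multipliers, which forces $\nabla_zg$ to be independent of $s$ on $\mathcal Z$.

**Assumption 2** (Tracked minimisers). For each $s\in\mathcal S$, $X(s)$ is a non-empty compact set of feasible points on which $f$ has a constant value $v(s)$. The map $X$ is continuous in the Hausdorff distance. There is $\delta>0$ such that, for all $s$, $f\ge v(s)$ at the feasible points of
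$$U(s):=\{z\in\mathcal Z:d(z,X(s))\le\delta\}.$$

**Remark 1.** Minimality is not listed among the hypotheses of [1], but strong regularity cannot replace it. Take $f(x,y,t)=xy$ on $[-1,1]^3$ with the constraint $t=0$. The origin is strongly regular. Yet from $(\epsilon,-\epsilon,0)$, the block updates $x\leftarrow x-y/\alpha_1$ and $y\leftarrow y-x/\alpha_2$ of the algorithm below move away from it, for all $\rho$ and $M$.

### B. The truncated splitting scheme

Let $L_\rho(z,\mu,s):=f(z)+\mu^\top g(z,s)+\frac\rho2\|g(z,s)\|^2$, so that $L_0$ is the ordinary Lagrangian.

> **Algorithm 1** (Hours and Jones [1]). Input: $\bar w_k=(\bar z_k,\bar\mu_k)$ with $\bar z_k\in\mathcal Z$, and $s_{k+1}$.
>
> 1. Set $z^0=\bar z_k$.
> 2. For $l=1,\dots,M$ and $i=1,\dots,P$, compute
> $$z_i^l=\operatorname*{argmin}_{z_i\in\mathcal Z_i}\ L_\rho(z_{<i}^l,z_i,z_{>i}^{l-1},\bar\mu_k,s_{k+1})+\tfrac{\alpha_i}2\|z_i-z_i^{l-1}\|^2.$$
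> 3. Set $\bar z_{k+1}=z^M$ and $\bar\mu_{k+1}=\bar\mu_k+\rho g(z^M,s_{k+1})$.

Throughout, $\rho\ge1$ and $0\le\alpha_i\le\rho$. Let $J=[J_1\cdots J_P]$ be the Jacobian of $h$, and fix any $a\in(0,1]$. The main theorem uses the condition

$$\alpha_iI+\rho J_i(z)^\top J_i(z)\succeq a\rho I\qquad(z\in\mathcal Z,\ i=1,\dots,P). \tag{3}$$

It does not restrict the class of programs, since one may take $\alpha_i=a\rho$. In the formulation implemented in [1], it holds for arbitrarily small $\alpha_i$ (Section VI).

The letters $c,C$ denote positive constants that may change from line to line. They depend on the program, on the constants in the assumptions and on $a$. They never depend on $\rho$, $M$, $\alpha_i$, $s$ or $k$.

## IV. Theoretical tools

### A. Regular multipliers and Łojasiewicz exponents

For $w=(z,\mu)\in\mathcal Z\times\mathbb R^m$, define the residual
$$R(w):=d\big(0,\nabla f(z)+J(z)^\top\mu+\mathcal N_{\mathcal Z}(z)\big).$$
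A feasible $z$ is a KKT point with multiplier $\mu$ if $R(z,\mu)=0$. Strong regularity of a KKT pair refers to Definition 1 with $F=(\nabla_zL_0,g)$ and $\Omega=\mathcal Z\times\mathbb R^m$.

**Assumption 3** (Regular multipliers). There is $\kappa>0$ such that, for all $s$, all $z,z'\in U(s)$ and all $\mu,\mu'$,
$$\|\mu-\mu'\|\le\kappa\big(R(z,\mu)+R(z',\mu')+\|z-z'\|\big). \tag{4}$$

Taking $z'=z$ and $\mu'=0$ gives
$$\|\mu\|\le C\big(1+R(z,\mu)\big)\qquad(z\in U(s)). \tag{5}$$

Two consequences of (5) will be used. First, if $0\in J(z)^\top\nu+\mathcal N_{\mathcal Z}(z)$, then $R(z,t\nu)$ is bounded for $t\ge0$, so $\nu=0$. Lemma 1 therefore applies in $U(s)$. Each point of $X(s)$ has a multiplier, which is unique by (4). The set of these primal-dual pairs is denoted by $W(s)$.

Second, Taylor's formula gives, for $y\in\mathcal Z$,
$$L_0(z,\mu,s)-L_0(y,\mu,s)\le R(z,\mu)\|y-z\|+C(1+\|\mu\|)\|y-z\|^2.$$
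By (5) and boundedness of $\mathcal Z$, there is $\Lambda\ge1$ such that, for $z\in U(s)$ and $y\in\mathcal Z$,
$$L_0(z,\mu,s)-L_0(y,\mu,s)\le\Lambda\big(R(z,\mu)+\|y-z\|\big)\|y-z\|. \tag{6}$$

**Assumption 4** (Exponents). There are $q\ge2$ and $\theta\ge1-1/q$ such that, for all $s$, all feasible $z\in U(s)$ and all $\mu$,
$$d(z,X(s))^q\le C\big(f(z)-v(s)\big),\qquad \big(f(z)-v(s)\big)^\theta\le CR(z,\mu). \tag{7}$$

These inequalities concern only the feasible points of (2) and do not involve $\rho$. Values $\theta\ge1$ are allowed.

**Proposition 1.** *Under Assumptions 1 and 2, the following statements hold after reducing $\delta$.*

*(i) If $\mathcal Z$ is given by finitely many $C^2$ inequalities and LICQ holds on every $X(s)$, then Assumption 3 holds.*

*(ii) If every $X(s)$ is a single point with a strongly regular KKT pair $w^*(s)$, then there is $\kappa_1$ such that*
$$\|w-w'\|\le\kappa_1\big(R(w)+R(w')+\|h(z)-h(z')\|\big)\qquad(z,z'\in U(s)), \tag{8}$$
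*and Assumptions 3 and 4 hold with $q=2$, $\theta=1/2$.*

*(iii) If Assumption 3 holds, $f,b,\mathcal Z,\mathcal S$ are semi-algebraic, and for each $s$ all KKT points in $U(s)$ belong to $X(s)$, then Assumption 4 holds.*

*Proof.* In cases (i) and (ii), each point of $X(s)$ has exactly one multiplier. In (ii) this is because the multiplier set is convex and has an isolated point. Hence $0\in J(z)^\top\nu+\mathcal N_{\mathcal Z}(z)$ implies $\nu=0$ for $z\in X(s)$. It follows that (5) holds for small $\delta$. Otherwise there would be $s_j\to s$, $z_j\to z\in X(s)$ and $\|\mu_j\|>j(1+R(z_j,\mu_j))$, and a limit point of $\mu_j/\|\mu_j\|$ would be such a non-zero $\nu$.

Suppose that (4) in case (i), or (8) in case (ii), fails with radius $1/j$ and constant $j$ at points $w_j,w_j',s_j$. By (5), the left-hand side is at most $C(1+R(w_j)+R(w_j'))$. Both residuals thus tend to zero and the multipliers are bounded. In case (i), $\|z_j-z_j'\|\to0$ as well. Along a subsequence, $s_j\to s$ and $w_j,w_j'$ converge to the same pair $w^*\in W(s)$. Let $r_j,r_j'$ be vectors attaining the residuals.

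In case (i), let the columns of $A(z)$ be the gradients of the equalities and of the inequalities active at $z^*$. Near $z^*$, this matrix has full column rank and a Lipschitz pseudo-inverse $A(z)^+$. The vector $\mu_j$ consists of the first $m$ entries of $A(z_j)^+(r_j-\nabla f(z_j))$, and likewise for $\mu_j'$. This gives (4) with a fixed constant, a contradiction.

In case (ii), $w_j$ solves the inclusion of Lemma 2 with $p=(r_j,g(z_j,s))$, and likewise for $w_j'$. This gives (8) with a fixed constant, again a contradiction.

Inequality (8) implies (4). For feasible $z\in U(s)$, it also gives $d:=\|z-z^*(s)\|\le\kappa_1R(z,\mu)$, so $f(z)-v(s)\le CR(z,\mu)^2$ by (6). Now let $d\le\delta/3$, and let $y$ minimise $f+\|\cdot-z\|^2/(2\kappa_1)$ over the feasible points of $U(s)$. Comparison with $z^*(s)$ gives $\|y-z\|\le d$, so the constraint $\|y-z^*(s)\|\le\delta$ is inactive. By Lemma 1, $R(y,\mu')\le\|y-z\|/\kappa_1$ for some $\mu'$. Hence $\|y-z^*(s)\|\le\|y-z\|$, and so $\|y-z\|\ge d/2$. Comparison with $z$ yields $f(z)\ge v(s)+d^2/(8\kappa_1)$, which completes (ii).

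In case (iii), the graph of $X$ is open and closed in the semi-algebraic set $\{(z,s):z\text{ is a KKT point at }s\}$. It is a union of connected components of that set, hence semi-algebraic. Thus $v(s)$ and $d(z,X(s))$ are continuous and semi-algebraic. After halving $\delta$, a feasible $z\in U(s)$ with $f(z)=v(s)$ is a local minimiser, hence a KKT point, hence a point of $X(s)$. Lemma 3 gives the first inequality in (7).

For the second, consider the tuples $(z,s,\mu,r)$ with $z\in U(s)$ feasible, $\|r\|\le1$ and $r\in\nabla f(z)+J(z)^\top\mu+\mathcal N_{\mathcal Z}(z)$. They form a semi-algebraic set, which is compact by (5). Apply Lemma 3 to $\varphi=\|r\|$ and $\chi=f-v$. The case $R>1$ is trivial because $f-v$ is bounded. Boundedness also allows both exponents to be increased until $q\ge2$ and $\theta\ge1-1/q$. ∎

**Remark 2.** Every KKT pair is a fixed point of Algorithm 1 when $s$ is constant. The separation hypothesis in (iii) is therefore necessary for the sets $W(s)$ to attract neighbourhoods of uniform size.

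Assumptions 1–4 are in force from now on.

### B. The Lagrangian gap

Let $\Gamma(w,s):=L_0(z,\mu,s)-v(s)$. A pair $w\in\mathcal Z\times\mathbb R^m$ is called *admissible at $s$* if
$$d(z,X(s))\le\delta/2,\qquad\|g(z,s)\|\le\min\{1,\delta/(10\kappa)\}.$$
When $w$ and $s$ are clear, write $d=d(z,X(s))$, $G=\|g(z,s)\|$ and $R=R(w)$.

**Lemma 4** (Gap estimates). *There is $C_0$ such that every admissible pair satisfies*
$$c\,d^q-C_0(R+G)G\le\Gamma(w,s)\le C(R+G)^{1/\theta}+C_0(R+G)G. \tag{9}$$

*Proof.* If $G=0$, this is (7). Otherwise put $t=5\kappa G\le\delta/2$ and $B=2\Lambda(R+t)$. Let $\hat z$ minimise
$$L_0(y,\mu,s)+2\kappa B\|g(y,s)\|+B\|y-z\|$$
over $y\in\mathcal Z$ with $\|y-z\|\le t$. Then $\hat z\in U(s)$. By (6) and comparison with $y=z$,
$$-\tfrac B2\|\hat z-z\|\le L_0(\hat z,\mu,s)-L_0(z,\mu,s)\le2\kappa BG-B\|\hat z-z\|.$$
Thus $\|\hat z-z\|\le4\kappa G<t$, and the ball constraint is inactive. The optimality condition gives $R(\hat z,\hat\mu)\le B$ for $\hat\mu=\mu+2\kappa B\nu$, where $\nu$ is a subgradient of the norm at $g(\hat z,s)$.

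If $g(\hat z,s)\ne0$, then $\|\nu\|=1$, and (4) gives $2\kappa B\le\kappa(R+B+t)\le\frac32\kappa B$, which is impossible. So $\hat z$ is feasible, and
$$|f(\hat z)-v(s)-\Gamma(w,s)|\le2\kappa BG\le C(R+G)G.$$
Apply (7) at $(\hat z,\hat\mu)$, and use $d^q\le Cd(\hat z,X(s))^q+CG^2$. ∎

**Lemma 5** (Change of parameter). *If $w$ is admissible at $s$ and $\sigma=\|s'-s\|$ is below a fixed threshold, then*
$$\Gamma(w,s')\le\Gamma(w,s)+C\sigma(d+R)+C\sigma^{q/(q-1)}.$$

*Proof.* Choose $w^*\in W(s)$ with $z^*$ nearest to $z$, and $w'\in W(s')$ with $z'$ nearest to $z^*$. Put $t=\|z'-z^*\|$. Since $\Gamma(w^*,s)=0$, every pair $\tilde w$ satisfies
$$\Gamma(\tilde w,s')-\Gamma(\tilde w,s)=\Gamma(w^*,s')+(\tilde\mu-\mu^*)^\top(b(s')-b(s)). \tag{10}$$
With $\tilde w=w'$, this identity and (4) give $\Gamma(w^*,s')+\Gamma(w',s)\le Ct\sigma$.

For small $\sigma\le1$, uniform continuity of $X$ makes $w^*$ admissible at $s'$ and $w'$ admissible at $s$. Both have zero residual and infeasibility at most $C\sigma$. By (9),
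$$ct^q-C\sigma^2\le\Gamma(w^*,s')\le C(t\sigma+\sigma^2).$$
Either $t\le\sigma$ or $t^q\le Ct\sigma$, so $t\le C\sigma^{1/(q-1)}$ in both cases. Hence $\Gamma(w^*,s')\le C\sigma^{q/(q-1)}$. Finally, use (10) with $\tilde w=w$ and $\|\mu-\mu^*\|\le\kappa(R+d)$. ∎

### C. Estimates on the primal loop

In this subsection, $\mu$ and $s$ are fixed and $z^0,z^1,\dots$ are the iterates of the primal loop. Unless (3) is invoked, its left-hand side only needs to be at least $aI$. Define
$$\lambda^l=\mu+\rho g(z^l,s),\quad w^l=(z^l,\lambda^l),\quad R_l=R(w^l),\quad G_l=\|g(z^l,s)\|,$$
and let $D_l=L_\rho(z^{l-1},\mu,s)-L_\rho(z^l,\mu,s)\ge0$ be the decrease in sweep $l$.

**Lemma 6** (Confinement). *There are $\epsilon_1,\rho_1>0$ with the following property. If $\rho\ge\rho_1$ and*
$$d(z^0,X(s))\le\delta/2,\qquad L_\rho(z^0,\mu,s)-v(s)\le\epsilon_1,\qquad\|\mu\|^2\le\epsilon_1\rho,$$
*then every $w^l$ is admissible at $s$, and $\|\lambda^l\|\le C\sqrt\rho$.*

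*Proof.* Take $\epsilon_1\le1$ and join the successive block iterates by segments. The function $L_\rho(\cdot,\mu,s)$ is convex on each segment and does not increase from one vertex to the next. Since $\mu^\top g\ge-\|\mu\|^2/\rho-\rho\|g\|^2/4$, every point $y$ of this path satisfies
$$f(y)-v(s)+\tfrac\rho4\|g(y,s)\|^2\le2\epsilon_1.$$
As $f$ is bounded on $\mathcal Z$, this gives $\|g(y,s)\|\le C/\sqrt\rho$, and the bound on $\lambda^l$ follows.

If $\rho_1$ is large and $d(y,X(s))\le\delta/2$, the pair $(y,0)$ is admissible and has bounded residual. Then (9) yields $c\,d(y,X(s))^q\le2\epsilon_1+C/\sqrt\rho$. For suitable $\epsilon_1$ and $\rho_1$, this forces $d(y,X(s))\le\delta/4$. The path is connected, so it never leaves that neighbourhood. ∎

**Lemma 7** (One sweep). *Under the hypotheses of Lemma 6, for $l\ge1$ and $y\in\mathcal Z$,*
$$R_l^2\le C\rho D_l,\qquad R_l\le C\rho\|z^l-z^{l-1}\|, \tag{11}$$
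$$L_\rho(z^l,\mu,s)-L_\rho(y,\mu,s)\le\Lambda\big(R_l+\|y-z^l\|\big)\|y-z^l\|. \tag{12}$$
*If (3) holds, then for $0\le j<l$,*
$$\|z^l-z^j\|^2\le\frac{2(l-j)}{a\rho}(D_{j+1}+\dots+D_l). \tag{13}$$

*Proof.* Let $p_i=z_i^l-z_i^{l-1}$, and let $y^i$ be the full iterate just after block $i$ has been updated. This update changes $g$ by exactly $J_i(y^i)p_i$. Set
$$Q=\sum_i\big(\alpha_i\|p_i\|^2+\rho\|J_i(y^i)p_i\|^2\big).$$
Each block objective is a convex function plus a quadratic with Hessian $\alpha_iI+\rho J_i^\top J_i$. Hence $D_l\ge Q/2$. Moreover, $a\|p\|^2\le Q\le C\rho\|p\|^2$. Under (3), $Q\ge a\rho\|p\|^2$, and the Cauchy–Schwarz inequality gives (13).

The optimality condition of block $i$ reads
$$0\in\nabla_{z_i}L_0(y^i,\lambda^l,s)+\rho J_i(y^i)^\top\big(g(y^i,s)-g(z^l,s)\big)+\alpha_ip_i+\mathcal N_{\mathcal Z_i}(z_i^l).$$
Replacing $y^i$ by $z^l$ in the first term changes it by at most $C(1+\|\lambda^l\|)\|p\|\le C\sqrt{\rho Q}$. The second and third terms also have norm at most $C\sqrt{\rho Q}$. Thus $R_l^2\le C\rho Q$, which proves (11).

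Finally, (12) follows from (6) and the identity
$$L_\rho(z^l,\mu,s)-L_\rho(y,\mu,s)=L_0(z^l,\lambda^l,s)-L_0(y,\lambda^l,s)-\tfrac\rho2\|g(y,s)-g(z^l,s)\|^2.\qquad∎$$

By (11), some sweep has a small residual. The dual update, however, uses the last sweep, and the residuals need not be monotone.

**Lemma 8** (Last sweep). *For every $\epsilon>0$ there are $M_0$ and $\rho_2$ such that, under (3) and the hypotheses of Lemma 6,*
$$R_M^2\le\epsilon\rho\,(D_1+\dots+D_M)\qquad\text{for all }M\ge M_0,\ \rho\ge\rho_2.$$

*Proof.* Let $T_j=D_{M-j+1}+\dots+D_M$. For $1\le j<M_0$, apply (12) with $l=M-j$ and $y=z^M$. By (11) and (13),
$$T_j\le C\sqrt{jD_{M-j}T_j}+\frac{Cj}\rho T_j.$$
If $\rho\ge\rho_2:=2CM_0$, the last term is at most $T_j/2$. Then $T_j\le C_1jD_{M-j}$, where $C_1\ge1$ does not depend on $M_0$. By Bernoulli's inequality,
$$T_{j+1}=T_j+D_{M-j}\ge\Big(1+\frac1{C_1j}\Big)T_j\ge\Big(\frac{j+1}j\Big)^{1/C_1}T_j.$$
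Chaining these inequalities gives $D_M=T_1\le M_0^{-1/C_1}T_{M_0}$. Use (11) and take $M_0$ large. ∎

## V. Contraction analysis of the tracking algorithm

### A. A merit function

With $K=\max\{C_0^2+1,\,5\kappa^2+2\}$, define
$$E(w,s):=\Gamma(w,s)+\rho\|g(z,s)\|^2+\frac K\rho R(w)^2.$$
Let $\rho\ge4C_0$ and let $w$ be admissible. From (9), (4) and $C_0RG\le\rho G^2/4+C_0^2R^2/\rho$, one obtains
$$E\ge c\,d^q+\tfrac\rho2G^2+\tfrac1\rho R^2,\qquad d(w,W(s))\le C\big(E^{1/q}+\sqrt{\rho E}\big). \tag{14}$$

Along the iterations, write
$$E_k=E(\bar w_k,s_k),\quad d_k=d(\bar z_k,X(s_k)),\quad e_k=d(\bar w_k,W(s_k)),\quad\sigma_k=\|s_{k+1}-s_k\|.$$

### B. Contraction estimate

The tuning conditions are
$$\text{condition (3)},\qquad\rho\ge\rho_0,\qquad M_0\le M\le c_0\rho^2, \tag{15}$$
and the conditions at time $k$ are
$$\bar w_k\text{ admissible at }s_k,\qquad E_k\le\epsilon_0,\qquad\rho\sigma_k^2\le\epsilon_0. \tag{16}$$
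The notation of Section IV-C is used with $\mu=\bar\mu_k$ and $s=s_{k+1}$. Put
$$\bar R=R(\bar w_k),\qquad T=D_1+\dots+D_M,\qquad H_k=T+\bar R^2/\rho.$$

**Lemma 9** (Descent). *There are positive constants $M_0,c_0,\epsilon_0,\rho_0$ such that (15) and (16) imply that all the $w^l$, including $w^M=\bar w_{k+1}$, are admissible at $s_{k+1}$, and*
$$E_{k+1}+\tfrac12H_k\le E_k+\Pi_k,\qquad\Pi_k:=C\big(\sigma_kd_k+\sigma_k^{q/(q-1)}+\rho\sigma_k^2\big). \tag{17}$$

*Proof.* Set $\epsilon=1/(18\kappa^2+2K)$ and $c_0=a\epsilon/2\le1$, and take $M_0$ from Lemma 8. Then choose $\epsilon_0$ small and $\rho_0$ large, as required below.

One has $\frac\rho2\|g(\bar z_k,s)\|^2\le\rho\|g(\bar z_k,s_k)\|^2+C\rho\sigma_k^2$ and $C\sigma_k\bar R\le\bar R^2/\rho+C^2\rho\sigma_k^2$. Lemma 5 therefore gives
$$L_\rho(z^0,\mu,s)-v(s)\le E_k-(K-1)\bar R^2/\rho+\Pi_k. \tag{18}$$
For small $\epsilon_0$, the right-hand side is at most $\epsilon_1$. Also $d_k\le\delta/4$ by (14), and then $d(z^0,X(s))\le\delta/2$ by uniform continuity of $X$. By (5) and (14), $\|\mu\|^2\le C(1+\rho\epsilon_0)\le\epsilon_1\rho$. Hence Lemmas 6–8 apply.

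Apply (4) to $w^l$ and $\bar w_k$. Since $\|\lambda^l-\mu\|=\rho G_l$, and $\|z^l-z^0\|^2\le\epsilon\rho T$ by (13) and (15),
$$\rho G_l^2\le3\kappa^2\big(\bar R^2/\rho+R_l^2/\rho+\epsilon T\big)\qquad(1\le l\le M). \tag{19}$$
Lemma 8 gives $R_M^2/\rho\le\epsilon T$. With (19) and the choice of $\epsilon$,
$$\begin{aligned}E_{k+1}&=L_\rho(z^M,\mu,s)-v(s)+\tfrac32\rho G_M^2+KR_M^2/\rho\\&\le L_\rho(z^M,\mu,s)-v(s)+5\kappa^2\bar R^2/\rho+T/2.\end{aligned} \tag{20}$$
Now substitute $L_\rho(z^M,\mu,s)=L_\rho(z^0,\mu,s)-T$, and use (18) and $K\ge5\kappa^2+2$. ∎

**Lemma 10** (Size of the decrease). *Under (15) and (16),*
$$H_k\ge c\min\big\{E_{k+1},\ (M/\rho)E_{k+1}^{2\theta}\big\}.$$

*Proof.* Choose $l\in\{1,\dots,M\}$ with $D_l\le T/M$. By (11) and (19), $R_l^2\le C\rho H_k/M$ and $\rho G_l^2\le CH_k$. As $M\le\rho^2$,
$$(R_l+G_l)^2\le C\rho H_k/M,\qquad(R_l+G_l)G_l\le R_l^2/\rho+2\rho G_l^2\le CH_k.$$
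Moreover, $L_\rho(z^M,\mu,s)\le L_\rho(z^l,\mu,s)\le L_0(z^l,\lambda^l,s)$. Thus (20) and (9) give
$$E_{k+1}\le\Gamma(w^l,s)+CH_k\le C(\rho H_k/M)^{1/(2\theta)}+CH_k.$$
One of the last two terms is at least $E_{k+1}/2$. ∎

The two lemmas combine into the main result.

**Theorem 1** (Contraction without strong regularity). *Under Assumptions 1–4, there are positive constants $M_0,c_0,\epsilon_0,\rho_0,c,C$, independent of $\rho$ and $M$, with the following property. If (15) and (16) hold, then $\bar w_{k+1}$ is admissible at $s_{k+1}$ and*
$$E_{k+1}+c\min\Big\{E_{k+1},\frac M\rho E_{k+1}^{2\theta}\Big\}\le E_k+C\Big(\sigma_kE_k^{1/q}+\sigma_k^{q/(q-1)}+\rho\sigma_k^2\Big). \tag{21}$$

*Proof.* Insert Lemma 10 and $d_k\le CE_k^{1/q}$ into (17). ∎

**Remark 3.** Directly from its definition, $E\le C(d+\rho G^2+(1+\|\mu\|^2)/\rho)$. Condition (16) thus tolerates a primal error of fixed size and an infeasibility of order $\rho^{-1/2}$. For large $\rho$, the initial multiplier may be zero.

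**Corollary 1** (Tracking error). *Assume (15), and let $\bar w_0$ be admissible at $s_0$ with $E_0\le\epsilon_0$. Suppose that $\sigma_k\le\sigma$ for all $k$, where $\sigma>0$ is below a threshold depending on $\rho$ and $M$. Then (16) holds for all $k$, and the following bounds hold.*

*(i) If $\theta>1/2$, then*
$$\limsup_{k\to\infty}d_k\le C\Big(\frac{\rho\sigma}M\Big)^\gamma,\qquad\gamma:=\frac1{2\theta q-1}. \tag{22}$$
*The same bound holds for $e_k$, with an extra factor $\sqrt\rho$ when $q=2$.*

*(ii) If $\theta=1/2$, then $\limsup_k e_k\le C\rho\max\{1,\sqrt{\rho/M}\}\,\sigma$.*

*In both cases, $\sigma_k\to0$ implies $e_k\to0$.*

*Proof.* With $\sigma$ in place of $\sigma_k$, write (21) as $E_{k+1}+\phi(E_{k+1})\le E_k+\pi(E_k)$. The ratio $\phi(t)/t$ is non-decreasing and $\pi(t)/t$ is strictly decreasing. Suppose that $\pi(\bar E)\le\phi(\bar E)$ for some $\bar E\in(0,\epsilon_0)$. Then the continuous increasing map $\Psi=(\mathrm{id}+\phi)^{-1}\circ(\mathrm{id}+\pi)$ satisfies $\Psi(t)<t$ for $t>\bar E$. By induction, (16) holds and $E_k\le\Psi^k(\epsilon_0)$ for all $k$. The sequence $\Psi^k(\epsilon_0)$ decreases to a fixed point of $\Psi$, so $\limsup E_k\le\bar E$.

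In case (i), take $\bar E=(A\rho\sigma/M)^{q\gamma}$. Since $2\theta q\gamma=1+\gamma$, one has $\phi(\bar E)=cA\sigma\bar E^{1/q}$ for small $\sigma$. Since $\gamma<1/(q-1)\le1$, the terms $\sigma^{q/(q-1)}$ and $\rho\sigma^2$ are $o(\sigma\bar E^{1/q})$. Thus $A=2C/c$ is suitable.

In case (ii), $q=2$. Put $\tau=\min\{1,M/\rho\}\ge1/\rho$ and $\bar E=A\rho\sigma^2/\tau$. Then $\phi(\bar E)=cA\rho\sigma^2$ and $\pi(\bar E)\le C(\sqrt A+2)\rho\sigma^2$, so a large constant $A$ is suitable.

The stated bounds follow from (14). For the last assertion, apply them to the tails of the sequence. ∎

### C. A matching lower bound

The proof of Lemma 5 shows that $X$ is Hölder continuous with exponent $1/(q-1)$. When $\theta=1-1/q$ and this exponent is attained, (22) cannot be improved.

**Theorem 2** (Sharpness). *Let $q>2$ and $\theta=1-1/q$, so that $\gamma=1/(2q-3)$. Suppose that $\mathcal S$ contains a segment $\{s^\circ+tu:0\le t\le t_0\}$, with $\|u\|=1$ and $t_0>0$, and that for some $c_1>0$,*
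$$\|z-z'\|\ge c_1t^{1/(q-1)}\qquad\text{for all }z\in X(s^\circ),\ z'\in X(s^\circ+tu).$$
*Assume (15). For every sufficiently small $\sigma$ there is a periodic parameter sequence with $\sigma_k=\sigma$ such that, from every initial point allowed in Corollary 1,*
$$c\Big(\frac{\rho\sigma}M\Big)^{1/(2q-3)}\le\limsup_{k\to\infty}d_k\le C\Big(\frac{\rho\sigma}M\Big)^{1/(2q-3)}.$$

*Proof.* The upper bound is (22). For a constant $\eta>0$ to be chosen, put $\xi=(\eta\rho\sigma/M)^\gamma$ and $n=\lceil\xi^{q-1}/\sigma\rceil$. Since $(q-1)\gamma<1$, small $\sigma$ gives $\xi^{q-1}\le n\sigma\le2\xi^{q-1}\le t_0$. Let $s_k$ move back and forth between $s^\circ$ and $s^\circ+n\sigma u$ in steps of length $\sigma$.

Suppose that $\limsup d_k<c_1\xi/4$. Eventually, $\bar z_k$ moves by at least $c_1\xi/2$ in each half-period of $n$ steps. By the Cauchy–Schwarz inequality,
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\|\bar z_{k+1}-\bar z_k\|^2\ge\frac{c_1^2\xi^2}{4n^2}\ge c\sigma^2\xi^{4-2q}.$$
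On the other hand, (13) and (17) give
$$\|\bar z_{k+1}-\bar z_k\|^2\le\frac{4M}{a\rho}(E_k-E_{k+1}+\Pi_k).$$
For small $\sigma$ and large $k$, $\Pi_k\le C\sigma\xi$, because $\sigma^{1/(q-1)}+\rho\sigma=o(\xi)$. As $E_k$ is bounded, averaging yields $\sigma^2\xi^{4-2q}\le C(M/\rho)\sigma\xi$. This reads $1\le C\eta$, with $C$ independent of $\eta$, and is false for small $\eta$. ∎

### D. The strongly regular case

By Proposition 1(ii), Theorem 1 covers strongly regular minimisers with a number of sweeps independent of $\rho$. The estimate (1) itself can also be sharpened, for arbitrarily small proximal weights and with no upper limit on $M$. The proof follows the classical error bound approach of Luo and Tseng [20].

**Proposition 2.** *In the setting of Proposition 1(ii), replace (3) by $\alpha_i\ge a$. There are $\rho_0,\epsilon_0>0$ such that $\rho\ge\rho_0$ and $\rho(e_k+\sigma_k)^2\le\epsilon_0$ imply, for every $M\ge1$,*
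$$e_{k+1}\le C\big(\rho^{-1}+\rho^{P+2}\exp(-cM/\rho)\big)(e_k+\sigma_k).$$
*In particular, $O(\rho\log\rho)$ sweeps make both coefficients in (1) of order $1/\rho$.*

*Proof.* Let $s=s_{k+1}$, $w^*=w^*(s)$ and $u=\|\bar w_k-w^*\|$. By (8), $u\le C(e_k+\sigma_k)$. The multiplier $\bar\mu_k$ is bounded and $L_\rho(\bar z_k,\bar\mu_k,s)-v(s)\le C(u+\rho u^2)$, so Lemmas 6 and 7 apply. Continue the sweeps indefinitely.

One has $\rho(h(z^l)-h(z^j))=\lambda^l-\lambda^j$ and $\rho(h(z^l)-h(z^*))=\lambda^l-\bar\mu_k$. For $\rho\ge2\kappa_1$, (8) therefore gives
$$\|w^l-w^j\|\le2\kappa_1(R_l+R_j),\qquad\|w^l-w^*\|\le2\kappa_1(R_l+u/\rho). \tag{23}$$
The sums $F_l=\sum_{j>l}D_j$ are finite, so $R_j\to0$ by (11). Take $y=z^j$ in (12) and let $j\to\infty$. For $l\ge1$, this gives
$$F_l\le CR_l^2\le C\rho(F_{l-1}-F_l).$$
Hence $F_l\le\exp(-c/\rho)F_{l-1}$. Since $R_M^2\le C\rho F_{M-1}$ and $F_1\le CR_1^2$, it follows that $R_M^2\le C\rho\exp(-cM/\rho)R_1^2$, the case $M=1$ being trivial.

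With data $w^*$, block problem $i$ has solution $z_i^*$. This problem is $a$-strongly convex, and its gradient is $C\rho$-Lipschitz in the data. Therefore
$$\|z_i^1-z_i^*\|\le C\rho\Big(u+\sum_{j<i}\|z_j^1-z_j^*\|\Big).$$
So $\|z^1-z^0\|\le C\rho^Pu$, and $R_1\le C\rho^{P+1}u$ by (11). Conclude with (23) at $l=M$. ∎

## VI. Application to real-time NMPC

The implementation in [1, Sec. VI] introduces copies of the variables and solves
$$\text{minimise } f(y)\quad\text{s.t.}\quad g(y,s)=0,\quad y-z=0,\quad z\in\mathcal Z, \tag{24}$$
with blocks $y_1,\dots,y_P,z_1,\dots,z_P$. The Jacobian of each block contains $I$ or $-I$ as a submatrix. Hence (3) holds with $a=1$ for all $\alpha_i\in[0,\rho]$.

To meet Assumption 1, restrict each $y_i$ to a box containing $\mathcal Z_i$ in its interior. For small $\delta$, these boxes are inactive at admissible points, so they do not alter the iterates.

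**Corollary 2.** *Let (2) be an NMPC problem with bilinear dynamics, a convex quadratic cost and box constraints, whose initial state $s$ ranges over a compact semi-algebraic set. Let $X$ satisfy Assumption 2 and LICQ, with no other KKT point in $U(s)$. Then Theorem 1 and Corollary 1 apply to (24), for some exponents $q,\theta$ and all $\alpha_i\in[0,\rho]$.*

*Proof.* The map $z\mapsto(z,z)$ identifies the feasible points and KKT points of (2) with those of (24). It preserves LICQ and Assumption 2. Apply Proposition 1(i) and (iii) to (24). ∎

Degeneracy occurs already for the model $x_{j+1}=u_jx_j$ with $x_0=1$. The cost $u_0^2+u_1^2+(x_2-1)^2$ equals $1+(u_0-u_1)^2+u_0^2u_1^2$, whose Hessian is singular at its unique minimiser.

At fixed computational power, both $M$ and $\sigma$ are proportional to the sampling period. Within its range of validity, (22) therefore depends on the speed of the parameter and on the number of sweeps per second, but not on the period.

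## VII. Analytic example

For $q>2$ and $s\in[-1,1]$, consider
$$\text{minimise }\frac{|x|^q}q-xy\quad\text{s.t.}\quad y=s,\quad(x,y)\in[-2,2]^2, \tag{25}$$
with $\alpha_1=\alpha_2=\rho$ and $\delta=1/2$. The unique minimiser has $x^*(s)=\operatorname{sign}(s)|s|^{1/(q-1)}$, and LICQ holds there. The function $\varphi(x)=|x|^q/q-sx$ is uniformly convex of order $q$, so
$$c|x-x^*|^q\le\varphi(x)-\varphi(x^*)\le|\varphi'(x)|\,|x-x^*|.$$
At feasible points of $U(s)$, $|\varphi'(x)|\le R$. Thus Assumption 4 holds with $\theta=1-1/q$, and Theorem 2 applies with $s^\circ=0$.

For $q=4$, the data are polynomial and the worst asymptotic error is of exact order $(\rho\sigma/M)^{1/5}$. No estimate of the form (1) with $\beta_w<1$ can hold under (15), since it would give an error of order $\sigma$. Taking many more sweeps does not restore it.

**Proposition 3** (Too many sweeps). *In (25), for every $\rho\ge1$ there is a constant parameter $s$ at which the solution is an unstable fixed point of Algorithm 1 for all $M>5\rho^2+12$.*

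*Proof.* Choose $s\in(0,1)$ with $(q-1)x^*(s)^{q-2}=1/\rho$. Near the solution, the bounds are inactive and the algorithm is a $C^1$ map. In deviation variables, a linearised sweep is
$$x^+/\rho-y+\rho(x^+-x)=0,\qquad\mu-x^++\rho(2y^+-y)=0.$$
With $p=\rho y-x$, $\tau=1/(1+\rho^2)$ and $\beta=(1-\tau)/2$, this becomes
$$x^+=x+\tau p,\qquad p^+=\beta p-\mu/2.$$
Let $B=\sum_{l=0}^{M-1}\beta^l\in[1,2]$. After $M$ sweeps and the dual update,
$$x^M=x+\tau Bp-\frac{M-B}{\rho^2+2}\mu,\qquad p^M=\beta^Mp-\frac B2\mu,\qquad\mu^+=\mu+x^M+p^M.$$
The trace of this linear map of $(x,p,\mu)$ is
$$2+\beta^M-\frac B2-\frac{M-B}{\rho^2+2}\le2-\frac{M-2}{\rho^2+2}<-3.$$
Some eigenvalue therefore has modulus greater than one, which implies instability. ∎

**Remark 4.** The lower limit in (15) cannot be removed either. The three-block example of Chen, He, Ye and Yuan [24] has $f=0$ and an invertible constraint matrix. Restricted to a box, it satisfies Assumptions 1–4, and (3) with $\alpha_i=0$. For $M=1$, Algorithm 1 coincides near the solution with their ADMM iteration, which is unstable for every $\rho$.

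## VIII. Conclusion

The splitting scheme of Hours and Jones has been shown to track local minimisers without any second-order condition, using a number of sweeps that is independent of the penalty parameter. The tracking bound is optimal for $q>2$ and $\theta=1-1/q$, and so is the order $\rho^2$ of the largest permissible number of sweeps. Optimality for other pairs $(q,\theta)$ is not claimed, and the value of $M_0$ given by the proof may be large. The parameter sequence has been treated as an external input, as in [1], so closed-loop stability requires a separate analysis.
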